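# Sharp Accuracy Limits for Linear Contrasts under Subsampled Residual Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsampled residual bootstrap (SRB) of Ganguly, Sengupta and Ghosh speeds up resampling in a regression with $n$ observations and $p$ predictors. It draws only $b$ residuals and expands them to length $n$ with a fixed matrix. Its authors ask how higher-order accuracy depends on $b$. We study this question for the best possible expansion matrix, measuring error by the Kolmogorov distance to the full residual bootstrap, uniformly over linear contrasts. We assume that the design has bounded kurtosis in every direction, which forces $p=O(\sqrt n)$. We also assume that the residuals have five bounded moments, have excess kurtosis bounded away from zero, and satisfy a Cramér condition.

For $b$ between $p$ and a small multiple of $n$, every expansion matrix has error at least of order $1/b+p^2/b^2$. We construct a matrix that attains this order when $p^3\log(2p)\le n$, and designs on which it is unattainable for some $b$ when $p^3\gg n\log^4n$. For all $p$ allowed by the assumptions, an error of $o(n^{-1/2})$ is possible if and only if $b\gg\sqrt n+pn^{1/4}$.

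## 1. Introduction

On a large data set, resampling can cost many times more than estimation. Scalable bootstrap methods lower this cost by working with a small subsample. They raise a basic question: how much accuracy must be given up for a given saving?

Consider a linear model or a generalized linear model (GLM) with $n$ observations and $p$ predictors. A replicate of the residual bootstrap (RB) draws $n$ residuals and costs $O(np)$ operations. The subsampled residual bootstrap (SRB) of Ganguly, Sengupta and Ghosh (2023) draws only $b$ residuals and repeats them to fill a vector of length $n$. Repetition is a fixed linear map, so it can be absorbed into a stored matrix, and a replicate then costs $O(bp)$. Ganguly et al. give first-order limit theorems and recommend $b\gg\sqrt n$. They leave open the higher-order properties of the method and the resulting trade-off between accuracy and $b$.

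In this paper, we study how far this approach can be taken. Any fixed linear map gives the same cost per replicate, so we allow all of them, including maps chosen after seeing the data. The error of a map is its Kolmogorov distance to RB, maximized over linear contrasts. We assume bounded kurtosis of the design, together with moment, nonzero-kurtosis and Cramér conditions on the residuals. For $p\le b\le cn$, with $c$ a small constant, we prove the following.

1. On every such design, every map has error at least of order $1/b+p^2/b^2$.
2. This order is attained on every such design if $p^3\log(2p)\le n$. An example shows that this restriction on $p$ is sharp up to logarithms.
3. Second-order accuracy, meaning error $o(n^{-1/2})$, is possible exactly when $b\gg\sqrt n+pn^{1/4}$. This needs no further restriction on $p$, and a suitable map can be built in $O(np^2)$ operations.
4. For $2\le p\le\sqrt n$, the best worst-case error of a map that ignores the design, as repetition does, is of order $\sqrt{p/b}$.

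Thus, for $p=O(n^{1/4})$, the recommendation $b\gg\sqrt n$ is exactly the condition for second-order accuracy, provided that repetition is replaced by a map adapted to the design. For larger $p$, the dimension sets the threshold.

Section 1.1 discusses earlier work. Section 2 defines the class of methods, and Section 3 describes the construction. Section 4 states the theorems, and Section 5 discusses their scope. The Appendix contains the proofs.

### 1.1 A brief review of related work

RB is due to Freedman (1981), and its one-step GLM version to Moulton and Zeger (1991). Second-order accuracy for standardized roots goes back to Singh (1981); see Navidi (1989) for regression. Choudhury and Das (2026) study the GLM version in growing dimension. These works use full-size resamples.

A resample of size $b$ has the wrong skewness, which can be repaired by extrapolating the resampling distribution (Bickel and Yahav, 1988; Bertail, 1997). Kleiner et al. (2014) give sufficient conditions for higher-order correctness of the bag of little bootstraps. These results do not concern fixed linear expansions of residuals, for which we know of no earlier higher-order bounds.

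The closest probabilistic result is that of Klartag and Sodin (2011). They show that one well-chosen weighted sum of $b$ independent variables is within $O(1/b)$ of the normal law. Bobkov (2020) studies the fourth-cumulant correction for such sums. We use their approach of controlling the third and fourth powers of the weights, including cancellation by opposite signs. Here, however, one matrix must serve a $p$-dimensional family of sums, and it must reproduce a prescribed skewness in every direction.

The expression $1/b+p^2/b^2$ reflects the known geometry of Euclidean subspaces of $\ell_4^b$ (Figiel, Lindenstrauss and Milman, 1977). The variance bound behind item 4 is that of Nelson and Nguyễn (2014). Matching moments by combining a Gaussian part with a skewed part appears in Zhilova (2020). Approximation of moments by sampling is studied by Guédon and Rudelson (2007) and Vershynin (2011). Our version also uses the perceptron bound of Novikoff (1962) and the sample compression idea of Littlestone and Warmuth (1986).

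## 2. Subsampled Residual Bootstrap with a General Expansion Matrix

### 2.1 Residual Bootstrap

Let $B$ be an $n\times p$ matrix of full column rank, which we call the design. In the linear model $B=X$. In a GLM, $B$ is $X$ with its rows multiplied by the square roots of the fitted working weights. Let $\epsilon_1^*,\epsilon_2^*,\ldots$ be independent draws from the centered residuals, which in a GLM are the standardized Pearson residuals. Write $\epsilon^*_{(k)}$ for the vector of the first $k$ draws. The RB replicate is

$$\hat\beta^*=\hat\beta+(B'B)^{-1}B'\epsilon^*_{(n)}.$$

Let $\hat\sigma^2$ be the resampling variance of $\epsilon_1^*$, and put $\xi_j=\epsilon_j^*/\hat\sigma$.

### 2.2 Subsampled Residual Bootstrap

An *expansion matrix* is any real $b\times n$ matrix $J$, where $1\le b\le n$. It may depend on the data and on auxiliary randomness, but it is held fixed during resampling. The corresponding replicate is

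$$\hat\beta_J^*=\hat\beta+(B'B)^{-1}B'J'\epsilon^*_{(b)}.$$

SRB is the case $J=(I_b\ \cdots\ I_b)$. Let $P_*$ denote probability given the data and $J$. We study

$$\Delta(J)=\sup_{v\in\mathbb R^p,\ x\in\mathbb R}\big|P_*(v'\hat\beta_J^*\le x)-P_*(v'\hat\beta^*\le x)\big|,\qquad \Delta_b=\inf_J\Delta(J).$$

Put $U=B(B'B)^{-1/2}$, and let $z_1,\ldots,z_n$ be the rows of $\sqrt n\,U$, so that $n^{-1}\sum_i z_iz_i'=I$. Let $A=U'J'$, with columns $a_1,\ldots,a_b$. Then

$$\hat\beta_J^*=\hat\beta+(B'B)^{-1/2}A\epsilon^*_{(b)}. \tag{1}$$

Every $p\times b$ matrix $A$ arises in this way, from $J=A'U'$. Moreover, $\Delta(J)$ is the supremum over unit vectors $u$ of the Kolmogorov distance between $u'A\xi_{(b)}$ and $u'U'\xi_{(n)}$.

**Remark.** The choice of $J$ matters even at first order. Suppose a linear model has an intercept, and let $\bar X$ be the average row of $X$. Under repetition, $\bar X'(\hat\beta_J^*-\hat\beta)$ is the mean of $b$ draws, whereas under RB it is the mean of $n$ draws. Its variance is therefore too large by the factor $n/b$. The intercept entry of $X'J'JX/n$ also equals $n/b$. Hence $b\gg\sqrt n$ does not imply Assumption 4 of Ganguly et al., contrary to their comment on that assumption.

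## 3. Moment-Matched Subsampled Residual Bootstrap

For a symmetric third-order tensor $R$, let $\|R\|=\sup_{\|u\|=1}|R(u,u,u)|$. The skewness of the RB contrasts is governed by $T=n^{-3/2}\sum_i z_i^{\otimes3}$. The accuracy of $A$ will be controlled by

$$D_2(A)=\|AA'-I\|,\qquad D_3(A)=\Big\|\sum_j a_j^{\otimes3}-T\Big\|,\qquad D_4(A)=\sup_{\|u\|=1}\sum_j\langle a_j,u\rangle^4.$$

The construction below uses one group of columns to match skewness and a second group to match covariance.

1. Put $\omega_i=\max(1,\|z_i\|/\sqrt p)$, $\mu=n^{-1}\sum_i\omega_i^3$ and $N=\lfloor\min(b,n^{4/5})/4\rfloor$. Draw $y_1,\ldots,y_N$ independently, choosing $z_i/\omega_i$ with probability $\omega_i^3/(n\mu)$. Set $A_0=\lambda(y_1,\ldots,y_N)$, where $\lambda^3=\mu/(N\sqrt n)$.

2. Draw a $\lfloor b/4\rfloor\times p$ matrix $\Gamma$ with independent standard normal entries, and let $O=\Gamma(\Gamma'\Gamma)^{-1/2}$. Set

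$$W=2^{-1/2}(I-A_0A_0')^{1/2}O',\qquad A=(A_0,\ W,\ -W), \tag{2}$$

and add zero columns until $A$ has $b$ columns.

Step 2 requires $\|A_0\|\le1$, which is verified in the proof of Theorem 4. The cubes of the columns of $A_0$ sum to an unbiased estimate of $T$. The pair $W,-W$ makes the covariance exact and contributes no skewness.

Setting up (1) costs $O(np^2)$, the same order as a least squares fit. Each replicate then costs $O(bp)$.

## 4. Accuracy Theory for Subsampled Residual Bootstrap

Let $n\ge2$, and fix a constant $K$ larger than a suitable absolute constant. The letters $c,C$ denote positive constants that depend only on $K$ and may change between occurrences. We write $x_n\gg y_n$ for $x_n/y_n\to\infty$, and set

$$\rho_b=\frac1b+\frac{p^2}{b^2},\qquad \kappa_3=E_*\xi_1^3,\qquad \kappa_4=E_*\xi_1^4-3.$$

**Assumption 1.** $n^{-1}\sum_i\langle z_i,u\rangle^4\le K$ for every unit vector $u$.

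**Assumption 2.** $E_*|\xi_1|^5\le K$.

**Assumption 3.** $|\kappa_4|\ge1/K$.

**Assumption 4.** $|E_*e^{it\xi_1}|\le1-1/K$ for $1\le|t|\le n$.

Assumption 1 depends only on the column space of $B$ and does not require centered predictors. Up to the value of $K$, it is preserved by GLM weights that are bounded above and away from zero. Taking $u=z_i/\|z_i\|$ gives

$$p\le\max_i\|z_i\|^2\le\sqrt{Kn}. \tag{3}$$

Gaussian designs show that $p$ of order $\sqrt n$ is possible. The Cauchy–Schwarz inequality also gives $\|T\|\le\sqrt{K/n}$.

A lower bound needs some non-normality condition such as Assumption 3, because exactly normal draws would give zero error with $b=p$. Assumption 4 is a finite-range Cramér condition. Theorems 1–5 are conditional on the data and apply to any fitted model satisfying their assumptions. Theorem 6 verifies Assumptions 2–4 for linear models.

### 4.1 Optimal expansion matrices

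**Theorem 1.** *Under Assumptions 1–3, every expansion matrix satisfies*
$$\Delta(J)\ge c\min(1,\rho_b)-1/n.$$

This bound holds on each design separately, even when $J$ is chosen with full knowledge of the residuals. The term $1/b$ comes from the kurtosis that remains in any weighted sum of $b$ draws. The term $p^2/b^2$ arises because some contrast must take a fraction of order $p/b$ of its variance from a single draw.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold and $p^3\log(2p)\le n$. For every $b\le n$, there is an expansion matrix, constructed from $B$ without using the residuals, with $\Delta(J)\le C\rho_b$. If Assumption 3 also holds and $p\le b\le cn$, then*
$$c\Big(\frac1b+\frac{p^2}{b^2}\Big)\le\Delta_b\le C\Big(\frac1b+\frac{p^2}{b^2}\Big).$$

The proof adds another group of columns to the construction of Section 3. This group corrects the sampling error in the skewness tensor. The next theorem shows that a restriction on $p$ is needed.

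**Theorem 3.** *Suppose $p^2$ divides $n$ and $1\le b\le cp^2/\log n$. There is a design satisfying Assumption 1 such that*
$$\Delta_b\ge c\,(np)^{-1/2}$$
*for every residual distribution satisfying Assumptions 2–4 and $|\kappa_3|\ge1/K$.*

For $b$ of order $p^2/\log n$, this gives $\Delta_b/\rho_b\ge c\sqrt{p^3/n}/\log^2n$. The conclusion of Theorem 2 therefore fails when $p^3\gg n\log^4n$. The obstruction is that $b$ cubes have too few parameters to approximate $T$ well enough. This obstruction does not move the threshold for second-order accuracy.

**Theorem 4.** *Let $n\to\infty$, with $p$ and $b$ depending on $n$, and suppose Assumptions 1–4 hold. Then $\Delta_b=o(n^{-1/2})$ if and only if*
$$b\gg\sqrt n+pn^{1/4}. \tag{4}$$
*Under (4), there is a sequence $\eta_n\to0$ such that, for large $n$, with probability at least $0.8$ the construction of Section 3 is well defined and has error at most $\eta_n/\sqrt n$. This last statement does not need Assumption 3.*

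For example, let $p=n^\alpha$ and $b=n^\gamma$. Second-order accuracy is possible exactly when $\gamma>\max(1/2,\alpha+1/4)$.

### 4.2 Expansion matrices that ignore the design

**Theorem 5.** *Let $2\le p\le\sqrt n$ and $1\le b\le cn$.*

1. *For every probability distribution of $J$, there is a design satisfying Assumption 1 on which, with probability at least $0.7$, the bound $\Delta(J)\ge c\min(1,\sqrt{p/b})$ holds for every residual distribution satisfying Assumptions 2 and 3.*
2. *If $J$ has independent $N(0,1/b)$ entries, then under Assumptions 1, 2 and 4, $\Delta(J)\le C\sqrt{p/b}$ with probability at least $0.9$.*

In particular, random signs, permutations or rotations cannot make SRB second-order accurate on all designs with $b=o(n)$. For fixed $p\ge2$, adapting $J$ to the design improves the worst-case error from order $b^{-1/2}$ to order $b^{-1}$.

### 4.3 Linear Models

Let $Y=X\beta+\epsilon$, with least squares residuals $\hat\epsilon_i$ and leverages $h_i$. As in Ganguly et al., resample from the centered values of $\hat\epsilon_i/\sqrt{1-h_i}$.

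**Theorem 6.** *Let $n\to\infty$, and let $X$ be non-random and satisfy Assumption 1. Suppose the errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$, finite fifth absolute moment, nonzero fourth cumulant, and $\limsup_{|t|\to\infty}|Ee^{it\epsilon_1}|<1$. Then, for $K$ large enough, Assumptions 2–4 hold with probability tending to one. Moreover, expansion matrices satisfying*
$$\sup_{v,x}\left|P_*\Big(\frac{v'(\hat\beta_J^*-\hat\beta)}{\hat\sigma}\le x\Big)-P\Big(\frac{v'(\hat\beta-\beta)}{\sigma}\le x\Big)\right|=o_P(n^{-1/2})$$
*exist if and only if (4) holds.*

Thus the same threshold governs approximation of the true distribution of the standardized contrasts.

## 5. Discussion

Under our assumptions, the best fixed linear expansion of $b$ residuals has error of order $1/b+p^2/b^2$ for $p\le b\le cn$ and $p$ up to about $n^{1/3}$. It can be second-order accurate exactly when $b\gg\sqrt n+pn^{1/4}$. Reaching these limits on all designs requires an expansion adapted to the design.

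The results concern all linear contrasts simultaneously, with $J$ fixed across replicates. They do not cover procedures that restudentize each replicate, add external noise, or extrapolate the resampling distribution. They also do not give the optimal error for one nonlinear root such as $\|\hat\beta-\beta\|_2$. In a GLM the benchmark is one-step RB, which is not in general second-order accurate for the maximum likelihood estimator (Choudhury and Das, 2026).

Two questions remain. One is the exact worst-case order of $\Delta_b$ for $p$ between $n^{1/3}$ and $n^{1/2}$. The other is whether studentizing within the subsample can lower the threshold (4).

## Appendix

Throughout, $u$ denotes a unit vector. We use Banach's theorem that a symmetric tensor satisfies $\|R\|=\sup|R(u,v,w)|$, with the supremum over unit vectors $u,v,w$.

### A.1 Proof of Theorem 1

We first relate $\Delta=\Delta(J)$ to the three quantities of Section 3.

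**Result 1.**

(a) *Under Assumptions 1, 2 and 4, $\Delta\le C(D_2+D_3+D_4+1/n)$.*

(b) *Under Assumptions 1–3, $\min(1,D_2+D_4)\le C(\Delta+1/n)$.*

(c) *Under Assumptions 1–4 and $|\kappa_3|\ge1/K$, $\min(1,D_2+D_3+D_4)\le C(\Delta+1/n)$.*

**Proof.** Fix $u$, and put $a=A'u$ and $a^\circ=Uu$. Within this proof, $a_j$ denotes a coordinate of $a$. We have $\|a^\circ\|=1$, $\|a^\circ\|_4^4\le K/n$ and $\sum_i(a_i^\circ)^3=T(u,u,u)$. Let $\phi$ be the characteristic function of $\xi_1$, and let $f_a(t)=\prod_j\phi(a_jt)$.

*Part (a).* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We show that every vector $a$ with $1/2\le\|a\|^2\le3/2$ satisfies

$$\sup_x\Big|P_*(a'\xi\le x)-\Phi(x)-\frac{\kappa_3}{6}\sum_ja_j^3\,(1-x^2)\varphi(x)\Big|\le C\Big(\big|\|a\|^2-1\big|+\|a\|_4^4+\frac1n\Big). \tag{5}$$

Rescaling to unit length changes the approximation by $O(|\|a\|^2-1|)$, so assume $\|a\|=1$. Put $L=\|a\|_4^4+1/n$, which we may assume is small. Put $m_3=\sum_j a_j^3$, so that $m_3^2\le L$.

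Assumption 4 and repeated use of $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$ give $|\phi(t)|\le\exp\{-c\min(t^2,1)\}$ for $|t|\le n$. The sum $\sum_j\min(a_j^2t^2,1)$ is nondecreasing in $|t|$ and is at least $t^2-Lt^4/4$. Hence

$$|f_a(t)|\le\exp\{-c\min(t^2,1/L)\},\qquad |t|\le n. \tag{6}$$

For $|t|\le cL^{-1/4}$, Taylor's theorem gives $\log f_a(t)=-t^2/2+\kappa_3m_3(it)^3/6+O(Lt^4)$. The cubic term is purely imaginary and the remainder is bounded. Therefore

$$\big|f_a(t)-e^{-t^2/2}\{1+\kappa_3m_3(it)^3/6\}\big|\le CL(t^4+t^6)e^{-t^2/2}.$$

Apply Esseen's smoothing inequality with cutoff $1/L\le n$. The cutoff term and the range $|t|\le cL^{-1/4}$ contribute $O(L)$. By (6), the remaining range contributes $O(e^{-c/\sqrt L}\log(1/L))=O(L)$. This proves (5). Applying it to $a$ and $a^\circ$ proves (a), the case $D_2>1/2$ being trivial.

*Part (b).* We may assume that $\delta=\Delta+1/n$ is small. Put $s=\|a\|$. If $s>0$, the Paley–Zygmund and Chebyshev inequalities give

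$$c\le P_*(|a'\xi|>s/2)\le4/s^2+2\Delta.$$

Thus $s\le C$. Assumptions 2 and 3 give a constant $t_*>0$ such that, for $|t|\le t_*$,

$$\log|\phi(t)|^2=-t^2+\kappa_4\theta(t)t^4/12,\qquad \theta(t)\in[1/2,3/2].$$

Choose a constant $t_0>0$ with $5t_0\max(s,1)\le t_*$. For $0<t\le5t_0$, summing over coordinates gives

$$-t^{-2}\log|f_a(t)|^2=s^2-\frac{\kappa_4}{12}\theta_a(t)t^2\|a\|_4^4,\qquad -t^{-2}\log|f_{a^\circ}(t)|^2=1+O(1/n), \tag{7}$$

where $\theta_a(t)\in[1/2,3/2]$. Both characteristic functions are bounded away from zero on this range.

Let $\chi$ be a fixed smooth probability density supported in $[t_0,2t_0]$. The function $H(x)=\int\cos(tx)\chi(t)\,dt$ has finite total variation. Also, $\int|f_a|^2\chi=E_*H(a'\xi-a'\tilde\xi)$, where $\tilde\xi$ is an independent copy of $\xi$. Symmetrization at most doubles Kolmogorov distance, so integration by parts gives

$$\Big|\int(|f_a|^2-|f_{a^\circ}|^2)\chi\Big|\le C\Delta.$$

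By the mean value theorem for integrals, $\big||f_a|^2-|f_{a^\circ}|^2\big|\le C\Delta$ at some $t_1\in[t_0,2t_0]$. The same argument gives such a point $t_2\in[4t_0,5t_0]$. By (7),

$$\Big|s^2-1-\frac{\kappa_4}{12}\theta_a(t_k)t_k^2\|a\|_4^4\Big|\le C\delta,\qquad k=1,2.$$

Now $\theta_a(t_2)t_2^2-\theta_a(t_1)t_1^2\ge2t_0^2$. Subtracting gives $\|a\|_4^4\le C\delta$, and then $|s^2-1|\le C\delta$. Take the supremum over $u$.

*Part (c).* When $\delta$ is small, (b) gives $D_2+D_4\le C\delta\le1/2$. Comparing (5) at $x=0$ for $a$ and $a^\circ$ gives $|\kappa_3|D_3\le C\delta$. ∎

To prove Theorem 1, suppose $D_2\le1/2$. The Cauchy–Schwarz inequality gives $D_4\ge\|A'u\|^4/b\ge1/(4b)$. Since $\operatorname{tr}AA'\ge p/2$, some column satisfies $\|a_j\|^2\ge p/(2b)$. Choosing $u=a_j/\|a_j\|$ gives $D_4\ge p^2/(4b^2)$. Thus, in all cases, $D_2+D_4\ge\min(1/2,\rho_b/8)$. The theorem follows from Result 1(b). ∎

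### A.2 Proof of Theorem 2

We need a standard Gaussian estimate and a sampling result.

**Result 2.** *There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be a $k\times p$ standard Gaussian matrix with $k\ge C_0p$. With probability at least $0.9$, the singular values of $\Gamma/\sqrt k$ lie in $[1/2,2]$ and within $C\sqrt{p/k}$ of $1$, and*
$$\sup_u\|\Gamma u\|_4^4\le C(k+p^2),\qquad \sup_u\|\Gamma(\Gamma'\Gamma)^{-1/2}u\|_4^4\le C\rho_k.$$
*All constants are absolute.*

**Proof.** The singular value bound is Theorem 4.6.1 of Vershynin (2018). Chevet's inequality, Theorem 8.7.1 there, gives $E\sup_u\|\Gamma u\|_4\le C(k^{1/4}+\sqrt p)$. Markov's inequality gives the first displayed bound. The second follows from the first and the singular value bound. ∎

Suppose $b\ge8C_0p$, and $A_0$ has at most $b/2$ columns with $\|A_0\|\le1$. On the event of Result 2, the matrix (2) satisfies

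$$D_2(A)=0,\qquad D_3(A)=D_3(A_0),\qquad D_4(A)\le D_4(A_0)+C\rho_b. \tag{8}$$

Next let $q\in\{4,6\}$, and let $z$ be a random vector in $\mathbb R^p$ with $\sup_uE|\langle z,u\rangle|^q\le K$. Put $\omega=\max(1,\|z\|/\sqrt p)$ and $\mu=E\omega^3$. Since $E\|z\|^4\le Cp^2$, we have $1\le\mu\le C$. Let $y$ have the law of $z/\omega$ under the probability measure $\mu^{-1}\omega^3dP$. Then

$$\|y\|\le\sqrt p,\qquad \sup_uE|\langle y,u\rangle|^q\le K,\qquad \mu Ey^{\otimes3}=Ez^{\otimes3}.$$

**Result 3.** *Let $y_1,\ldots,y_N$ be independent copies of $y$, with $N\ge\max(2,p^{3/2})$. Put $R=Ez^{\otimes3}-\mu N^{-1}\sum_j y_j^{\otimes3}$ and $\ell=\log(2p)$. With probability at least $0.9$, all of the following hold.*

(a) $\sup_u\sum_j\langle y_j,u\rangle^2\le CN$ *and* $\sup_u\sum_j\langle y_j,u\rangle^4\le C(N+p^2\log N)$.

(b) $\sup_u\|R(u,\cdot,\cdot)\|_F\le Cp\sqrt{\ell/N}$.

(c) $\|R\|\le C\{(p/N)^{1-3/q}+p^{3/2}/N\}$.

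**Proof.** We choose the constants so that each part fails with probability at most $0.03$.

*Part (a).* Theorem 3 of Guédon and Rudelson (2007), applied to the Euclidean ball, gives for $r\ge2$

$$E\sup_u\sum_j|\langle y_j,u\rangle|^r\le C_r\Big(N\sup_uE|\langle y,u\rangle|^r+p^{r/2}\log N\Big).$$

Use this with $r=2$ and $r=4$, together with Markov's inequality and $p\log N\le CN$.

*Part (b).* Consider the $p\times p^2$ matrices $Z_j=y_j(y_j\otimes y_j)'$. The quantity to be bounded is $\mu\|N^{-1}\sum_j(Z_j-EZ_j)\|$. We have $\|Z_j\|\le p^{3/2}$ and $\|EZ_jZ_j'\|\le Cp^2$. Also $\|EZ_j'Z_j\|\le Cp^2$, because every matrix $H$ with $\|H\|_F=1$ satisfies

$$E\|y\|^2(y'Hy)^2\le p^2E\|Hy\|^2\le Cp^2.$$

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) therefore bounds the expectation of this quantity by $C(p\sqrt{\ell/N}+p^{3/2}\ell/N)$. The second term is at most a constant times the first, since $N\ge p^{3/2}$. Apply Markov's inequality.

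*Part (c).* Take a $1/6$-net of the unit sphere with at most $13^p$ points. Then $\|R\|$ is at most twice the maximum of $|R(u,u,u)|$ over the net. Put $\tau=(N/p)^{1/q}\ge1$, so that $\tau^{3-q}=(p/N)^{1-3/q}$.

The variable $\langle y,u\rangle^3\mathbf 1\{|\langle y,u\rangle|\le\tau\}$ is bounded by $\tau^3$ and has variance at most $K\tau^{6-q}$. By Bernstein's inequality and a union bound, with probability at least $0.99$ its sample mean differs from its mean by at most

$$C\big(\sqrt{\tau^{6-q}p/N}+\tau^3p/N\big)=2C\tau^{3-q}$$

at every net point. The part removed by truncation has absolute mean at most $K\tau^{3-q}$. It remains to bound

$$V=\sup_u\frac1N\sum_j|\langle y_j,u\rangle|^3\,\mathbf 1\{|\langle y_j,u\rangle|>\tau\}.$$

If $\tau\ge\sqrt p$, then $V=0$. Otherwise put $t_l=2^l\tau$ for $0\le l\le l_*$, where $l_*$ is the largest index with $t_l<\sqrt p$. Note that $l_*+1\le\min(N,C\log N)$. We claim that, with probability at least $0.99$, for all these $l$,

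$$\sup_u\#\{j:|\langle y_j,u\rangle|>t_l\}\le C\Big(\frac{2^{l/2}N}{t_l^q}+\frac{p\log N}{(l+1)t_l^2}\Big). \tag{9}$$

Fix $t=t_l$, and let $d=\lceil3p/t^2\rceil$, so that $4\le d\le4p/t^2$. Given $u$, suppose $\mathcal I=\{j:|\langle y_j,u\rangle|>t\}$ is nonempty, and let $s_j$ be the sign of $\langle y_j,u\rangle$. Start from $v=0$. Whenever some $j\in\mathcal I$ has $s_j\langle y_j,v\rangle\le p$, add $s_jy_j$ to $v$.

Each step increases $\langle v,u\rangle$ by more than $t$ and increases $\|v\|^2$ by at most $3p$. After $k\ge1$ steps, $kt<\|v\|\le\sqrt{3pk}$. The procedure therefore stops within $d$ steps, with $0<\|v\|\le3p/t$. At that point

$$|\langle y_j,v/\|v\|\rangle|>t/3\quad\text{for every }j\in\mathcal I. \tag{10}$$

There are at most $(2N+1)^d\le N^{3d}$ sequences of at most $d$ signed indices. Fix one, condition on the vectors it uses, and suppose their signed sum $v$ is nonzero. Each unused vector independently satisfies the inequality in (10) with probability at most $\pi=K(3/t)^q$. The number $Z$ of unused vectors that satisfy it has $Ee^{\theta Z}\le\exp(N\pi e^\theta)$. Taking $e^\theta=2^{(l+1)/2}$ gives

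$$P\big\{Z\ge(N\pi e^\theta+6d\log N)/\theta\big\}\le N^{-6d}.$$

A union bound over sequences and levels has total probability at most $N^{-11}<0.01$. Since $|\mathcal I|\le d+Z$ for the sequence produced by the procedure, (9) follows.

Multiply (9) by $8t_l^3/N$ and sum over $l$. Since $q\ge4$ and $\sum_{l\le l_*}2^l/(l+1)\le C2^{l_*}/(l_*+1)$, we obtain

$$V\le C\tau^{3-q}+\frac{Cp^{3/2}\log N}{N(l_*+1)}.$$

If $N\le p^{5/2}$, then $2^{l_*+1}\ge\sqrt p/\tau\ge p^{1/8}$, and the last term is $O(p^{3/2}/N)$. If $N>p^{5/2}$, then $p\log N\le C\sqrt N$, and the last term is $O(\sqrt{p/N})=O(\tau^{3-q})$. This proves (c). ∎

We now prove Theorem 2. If $n$ is bounded or $b<8C_0p$, then $\rho_b\ge c$ and the upper bound is trivial. Otherwise put $N=\lfloor\min(b/4,c_1n)\rfloor$, with a small constant $c_1$ chosen below. Then $N\ge2$ and $\rho_N\le C\rho_b$. By (8) and Result 1(a), it suffices to find $A_0$ with at most $2N$ columns such that

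$$\|A_0\|\le1,\qquad D_3(A_0)+D_4(A_0)\le C\rho_N. \tag{11}$$

If $N<p^{3/2}$, take $A_0$ to be empty. Then $D_3(A_0)\le\sqrt{K/n}\le C/p\le Cp^2/N^2$, as required.

Suppose $N\ge p^{3/2}$. Apply Result 3 with $q=4$ and $z$ uniform on $z_1,\ldots,z_n$. Fix an outcome $y_1,\ldots,y_N$ for which its conclusions hold, with remainder $R$. Let $r=Cp\sqrt{\ell/N}$ be the bound in part (b), and write $R_u=R(u,\cdot,\cdot)$.

We next represent $R$ as the third moment of a vector with lighter tails. Let $g\sim N(0,I_p)$, and define the random vector $\zeta$ by

$$\langle\zeta,u\rangle=(g'R_ug-\operatorname{tr}R_u)/(2r).$$

This is a weighted sum of independent centered $\chi_1^2$ variables whose squared weights sum to at most $1/4$. Its sixth moment is therefore bounded by an absolute constant. The covariance formula for Gaussian quadratic forms gives

$$E\langle g,u\rangle^2\langle\zeta,u\rangle=R(u,u,u)/r.$$

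Let $\tilde z$ equal $\zeta+g$, $\zeta-g$ or $-2^{1/3}\zeta$, according to an independent uniform choice. The identity $(x+w)^3+(x-w)^3-2x^3=6xw^2$ shows that $E\tilde z^{\otimes3}=2R/r$.

Apply Result 3 to $\tilde z$ with $q=6$. Fix a good outcome, and denote the resulting objects by $\tilde y_j$, $\tilde\mu$ and $\tilde R$. Let $A_0$ have the $2N$ columns $\lambda y_j$ and $\tilde\lambda\tilde y_j$, where

$$\lambda^3=\frac{\mu}{N\sqrt n},\qquad \tilde\lambda^3=\frac{\tilde\mu r}{2N\sqrt n}.$$

The cubes of these columns sum to $T-r\tilde R/(2\sqrt n)$. By Result 3(c),

$$D_3(A_0)\le C\sqrt{\frac{p^3\ell}{n}}\Big(\frac1N+\frac{p}{N^{3/2}}\Big)\le C\rho_N.$$

Here we used $p^3\ell\le n$ and $2pN^{-3/2}\le\rho_N$.

Put $\nu=(N+p^2\ell)/n$. Result 3(a) gives

$$\|A_0\|^2\le C\nu^{1/3},\qquad D_4(A_0)\le C\nu^{2/3}\Big(\frac1N+\frac{p^2\log N}{N^2}\Big),$$

with $C$ independent of $c_1$. Since $\nu\le c_1+n^{-1/3}\log(2n)$, we have $\|A_0\|\le1$ for small $c_1$ and large $n$. If $N\ge p^2\log n$, the last parenthesis is at most $2/N$. Otherwise $\nu\le Cn^{-1/3}\log n$, so $\nu^{2/3}\log N\le C$. In both cases $D_4(A_0)\le C\rho_N$, which proves (11).

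The two-sided statement follows from Theorem 1, because $1/n$ is absorbed when $b\le cn$. ∎

### A.3 Proof of Theorem 3

By taking $c$ small, we may assume that $p$, and hence $n$, is large. Put $k=p^2$. Let $\Gamma$ be a $k\times p$ standard Gaussian matrix with rows $g_i$, and form $B$ by repeating each row $n/k$ times. On the event of Result 2, Assumption 1 holds and $\Sigma=\Gamma'\Gamma/k$ satisfies $\|\Sigma^{1/2}\|\le2$.

Let $G=k^{-1}\sum_i g_i^{\otimes3}$, and define the deterministic set

$$\mathcal S=\Big\{\sum_{j=1}^b v_j^{\otimes3}:\ \|v_j\|\le4n^{1/6}\Big\}.$$

If $D_2(A)\le1$, the vectors $v_j=n^{1/6}\Sigma^{1/2}a_j$ satisfy this norm bound. Applying $\Sigma^{1/2}$ in each mode of $\sqrt n(\sum_j a_j^{\otimes3}-T)$ gives $\sum_j v_j^{\otimes3}-G$. Every symmetric tensor satisfies $\|R\|_F^2=\sum_{i,j}\|R(e_i,e_j,\cdot)\|^2\le p^2\|R\|^2$. Hence

$$D_3(A)\ge\frac{\operatorname{dist}_F(G,\mathcal S)}{8p\sqrt n}. \tag{12}$$

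We show that this distance is at least $c\sqrt p$. Discretizing each $v_j$ at mesh $(48bn^{1/3})^{-1}$ gives a Frobenius $1$-net of $\mathcal S$ with at most $\exp(Cbp\log n)$ points.

Write $g_i=(x_i,w_i)$, where $x_i$ has dimension $d=\lfloor p/2\rfloor$. One block of $G$ is $G_0=k^{-1}\sum_i x_i\otimes x_i\otimes w_i$. Given the $x_i$, this block is a centered Gaussian vector. With $Q=\sum_i\|x_i\|^4$, its covariance $\Omega$ satisfies

$$\operatorname{tr}\Omega=\frac{(p-d)Q}{k^2},\qquad \operatorname{tr}(\Omega^2)=\frac{p-d}{k^4}\sum_{i,j}\langle x_i,x_j\rangle^4.$$

Apply Result 2 to the first $d$ columns of $\Gamma$. With probability at least $0.9$, we have $Q\ge k^{-1}(\sum_i\|x_i\|^2)^2\ge ckp^2$ and $\sum_{i,j}\langle x_i,x_j\rangle^4\le CkQ$. On this event,

$$\operatorname{tr}\Omega\ge cp,\qquad (\operatorname{tr}\Omega)^2/\operatorname{tr}(\Omega^2)\ge cp^3.$$

Anderson's inequality and Lemma 1 of Laurent and Massart (2000) give, for every fixed $S_0$,

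$$P\big(\|G_0-S_0\|_F^2\le\tfrac12\operatorname{tr}\Omega\ \big|\ x_1,\ldots,x_k\big)\le\exp\Big\{-\frac{(\operatorname{tr}\Omega)^2}{16\operatorname{tr}(\Omega^2)}\Big\}\le e^{-cp^3}.$$

If $b\le cp^2/\log n$ with $c$ small enough, a union bound over the net has probability at most $0.1$. So, with probability at least $0.7$, all the stated events hold and $\operatorname{dist}_F(G,\mathcal S)\ge c\sqrt p$. Fix such a design.

By (12), every $A$ has $D_2>1$ or $D_3\ge c(np)^{-1/2}$. Result 1(c) gives $\Delta_b\ge c(np)^{-1/2}-1/n$. The last term is absorbed because $(np)^{-1/2}\ge n^{-3/4}$. ∎

### A.4 Proof of Theorem 4

Condition (4) is equivalent to $\sqrt n\,\rho_b\to0$. Its necessity follows from Theorem 1.

Suppose (4) holds. By (3), $\sqrt n+pn^{1/4}=O(n^{3/4})$ and $pn^{1/4}\ge cp^{3/2}$. The number $N$ of Section 3 therefore satisfies $N\gg\sqrt n+pn^{1/4}$ and $N\gg p^{3/2}$. Apply Result 3 with $q=4$ and $z$ uniform on $z_1,\ldots,z_n$. With probability at least $0.9$,

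$$\|A_0\|^2\le C(N/n)^{1/3}=o(1),$$

$$D_4(A_0)\le C(N/n)^{2/3}(\log n)\rho_N=o(n^{-1/2}),$$

$$\sqrt n\,D_3(A_0)\le C\{(p/N)^{1/4}+p^{3/2}/N\}=o(1).$$

The event of Result 2 also has probability at least $0.9$. On the intersection of the two events, (8) and Result 1(a) give the claim. ∎

### A.5 Proof of Theorem 5

For part 1, we use a uniformly random subspace, as Nelson and Nguyễn (2014) do. Let $B=U=\Gamma(\Gamma'\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times p$ standard Gaussian matrix independent of $J$. Denote the columns of $U$ by $u_1,\ldots,u_p$. The condition $1\le b\le cn$ lets us assume that $n$ is large. By Result 2, Assumption 1 holds with probability at least $0.9$.

Put $M=J'J$, so that $AA'=U'MU$. Let $\Pi$ be the projection onto the range of $M$, which has dimension at most $b$. By Markov's inequality, $\|\Pi u_1\|^2\le10b/n$ with probability at least $0.9$.

If $u_1'Mu_1\notin[1/2,3/2]$, then $D_2\ge1/2$. Otherwise $1/2\le\|\Pi u_1\|\,\|Mu_1\|$. On the event just described, the component $v$ of $Mu_1$ orthogonal to $u_1$ then satisfies

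$$\|v\|^2\ge\frac{n}{40b}-\frac94\ge\frac{n}{80b},$$

provided $b\le n/180$. Given $J$ and $u_1$, the ratio $\sum_{j\ge2}\langle u_j,v\rangle^2/\|v\|^2$ has the Beta distribution with parameters $(p-1)/2$ and $(n-p)/2$. It exceeds $cp/n$ with probability at least $0.9$. In that case

$$D_2^2\ge\sum_{j\ge2}(u_j'Mu_1)^2\ge cp/b.$$

Thus Assumption 1 and $D_2\ge c\min(1,\sqrt{p/b})$ hold together with probability at least $0.7$. By Fubini's theorem, some fixed design satisfying Assumption 1 has this property with probability at least $0.7$ over $J$. Result 1(b) proves part 1, since $1/n$ is negligible compared with $\min(1,\sqrt{p/b})\ge n^{-1/2}$.

For part 2, we may assume $b\ge C_0p$. The matrix $\sqrt b\,A'$ is standard Gaussian. On the event of Result 2, $D_2\le C\sqrt{p/b}$ and $D_4\le C\rho_b$. The Cauchy–Schwarz inequality gives $D_3\le\|A\|\sqrt{D_4}+\|T\|\le C\sqrt{p/b}$. Apply Result 1(a). ∎

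### A.6 Proof of Theorem 6

Here constants may also depend on the error law. Put $w_i=(1-h_i)^{-1/2}$ and $\gamma=n^{-1}\sum_i z_i\epsilon_i$. Before centering, the modified residuals are

$$r_i=w_i(\epsilon_i-\langle z_i,\gamma\rangle).$$

By (3), $\max_i h_i\le\sqrt{K/n}$ and $E\|\gamma\|^2=\sigma^2p/n\to0$. The Marcinkiewicz–Zygmund inequality gives $E|\langle z_i,\gamma\rangle|^5\le Ch_i^{5/2}$. Hence $n^{-1}\sum_i|r_i-\epsilon_i|^5\to0$ in probability.

By the law of large numbers, $\hat\sigma\to\sigma$ in probability. Likewise, $\kappa_3$, $\kappa_4$ and $E_*|\xi_1|^5$ converge in probability to their counterparts for $\epsilon_1/\sigma$. This verifies Assumptions 2 and 3.

For Assumption 4, define

$$\psi(s,g)=\frac1n\sum_{j=1}^n\exp\{isw_j(\epsilon_j-\langle z_j,g\rangle)\}$$

on the set $1/(2\sigma)\le|s|\le2n/\sigma$, $\|g\|\le1$. Cramér's condition and $w_j\ge1$ imply that $|E\psi(s,g)|\le1-3\eta$ on this set, for some fixed $\eta>0$.

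The set has an $n^{-2}$-net with at most $\exp(Cp\log n)=\exp(o(n))$ points. By Hoeffding's inequality, $|\psi-E\psi|\le\eta$ throughout the net with probability tending to one. Also with probability tending to one, $\psi$ has Lipschitz constant at most $Cn$. This uses $n^{-1}\sum_j|\epsilon_j|\le C$ and $n^{-1}\sum_j|\langle z_j,g\rangle|\le\|g\|$. Thus $\sup|\psi|\le1-\eta$ with probability tending to one. Since $|E_*e^{it\xi_1}|=|\psi(t/\hat\sigma,\gamma)|$, Assumption 4 follows.

Finally, apply (5) with weights $Uu$, once to the resampling law and once to the law of $\epsilon_1/\sigma$. Uniformly over contrasts, the distance between standardized RB and the true standardized distribution is at most

$$C\big|\kappa_3-E\epsilon_1^3/\sigma^3\big|\,n^{-1/2}+C/n=o_P(n^{-1/2}).$$

The distance in Theorem 6 therefore differs from $\Delta(J)$ by $o_P(n^{-1/2})$, uniformly in $J$. Necessity of (4) follows from Theorem 1. For sufficiency, fix a successful outcome of the construction in the proof of Theorem 4, which depends only on $X$. ∎
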